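\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Pall}{\mathcal{P}_{\rm all}}
\newcommand{\Plow}{\mathcal{P}_{\rm low}}
\newcommand{\Pstr}{\mathcal{P}_{\rm str}}

\begin{document}

\title{Minimax rates for prediction intervals with controlled length\\ in heteroscedastic Gaussian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prediction intervals that minimize the error rate for a prescribed expected length in heteroscedastic Gaussian regression. With $n$ labeled and $N$ unlabeled observations, Denis, Hebiri and Zaoui bounded the excess risk by $n^{-(1+\alpha)/(d+2)}+N^{-1/2}$, up to logarithms, under Lipschitz, strong density and $\alpha$-margin assumptions. We show that the minimax rate in their setting is $n^{-(1+\max(\alpha,1/2))/(d+2)}$ below an explicit critical length and $n^{-2/(d+2)}$ above it. These rates contain no logarithm and hold for every $N\ge0$. More generally, we obtain matching upper and lower bounds when the mean and the variance have arbitrary H\"older smoothness, both with and without a lower bound on the design density, for the excess risk and for the symmetric difference. One procedure attains all these rates without knowing the margin exponent or the design. Its length, averaged over the data, equals the prescribed value under every distribution.
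\end{abstract}

\section{Introduction}

A \emph{prediction interval} (PI) reports a range of plausible values for the label $Y$ of a new feature $X\in\R^d$. Most constructions fix the probability of covering $Y$ and accept whatever length results. When the noise is large, that length can make the output uninformative.

Denis, Hebiri and Zaoui~\cite{DHZ} proposed to fix the expected length $\ell$ instead, and to minimize the error rate. In the heteroscedastic Gaussian model they identified the optimal interval and estimated it from $n$ labeled and $N$ unlabeled observations. Their main result~\cite[Theorem~2]{DHZ} assumes that the mean and the variance are Lipschitz, that the design satisfies the strong density assumption, and that a margin condition holds with exponent $\alpha$. It bounds the expected excess risk, up to logarithmic factors, by
\begin{equation}\label{eq:DHZ}
n^{-(1+\alpha)/(d+2)}+\min(n,N)^{-(1+\alpha)}+N^{-1/2}\enspace.
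\end{equation}
No lower bound is given there. In this paper we determine the optimal rates.

\paragraph*{Main contributions.}
Let the mean be $\beta$-H\"older and the variance $\gamma$-H\"older, with $\beta,\gamma>0$. We first observe that the margin condition always holds with $\alpha=1/2$ and never with $\alpha>1$. Put $a=\max(\alpha,1/2)$. For an explicit critical length $\ell_c$, we prove that the minimax excess risk is of order $n^{-2\beta/(2\beta+d)}$ plus the following term.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c||c|c}
 & design density bounded below & arbitrary design\\\hline
$\ell<\ell_c$ & $n^{-(1+a)\gamma/(2\gamma+d)}$ & $n^{-(1+a)\gamma/((a+3/2)\gamma+d)}$\\
$\ell>\ell_c$ & $n^{-2\gamma/(2\gamma+d)}$ & $n^{-2\gamma/(2\gamma+d)}$
\end{tabular}
\end{center}
We also find the minimax rates for the symmetric difference with the optimal interval. The upper bounds hold with $N=0$, and the lower bounds hold even when the law of $X$ is known.

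In the setting of~\eqref{eq:DHZ}, this removes the logarithms and both terms involving $N$. For example, when $d=1$, $\alpha=1$ and $N=n$, the bound improves from $n^{-1/2}$ to $n^{-2/3}$. The exponent of the first term also improves when $\alpha<1/2$, and when $\ell>\ell_c$ and $\alpha<1$. With neither a margin nor a density assumption we still obtain $n^{-3/(2d+4)}$.

The length of our interval, averaged over the data, is exactly $\ell$. Its expected excess risk is therefore the actual difference between its error rate and the optimal one.

\paragraph*{Related works.}
The closest work is~\cite{DHZ}, from which we take the problem, the optimal rule, the two losses and the plug-in approach. We know of no later improvement of~\eqref{eq:DHZ}. Expected size constraints were studied earlier in multi-class classification~\cite{DH,CDH}. There, Chzhen, Denis and Hebiri~\cite{CDH} proved that the excess risk contains an unavoidable term $(n+N)^{-1/2}$. Section~\ref{sec:unlabeled} explains why Gaussian regression behaves differently.

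A second line of work studies the size of prediction sets under a coverage constraint~\cite{LW,LH,Ohn}. In particular, Ohn~\cite{Ohn} obtains minimax rates, up to logarithms, for the excess mass of conditional highest-density sets. The level there is chosen separately at each feature value, the margin exponent is one at every point, and the design density is bounded below. Here the level is common to all feature values, so the optimal interval can be empty. The first row of the table comes from the region where it vanishes.

The contrast between our two columns parallels the one that Audibert and Tsybakov~\cite{AT} found between strong and mild density assumptions in classification. Our lower bounds adapt their hypercubes. We keep the optimal threshold fixed by exchanging perturbations between twin cells; a similar exchange is used in~\cite{Ohn}.

Several other tools are borrowed. Adding the test point to the calibration sample is the principle of conformal prediction~\cite{VGS}, which was extended to monotone losses in~\cite{CRC}. Linear weights that minimize a bound on bias and variance go back to~\cite{SY}; see also~\cite{RNL}. We analyze them with maximal-volume bases, also called barycentric spanners~\cite{AK}. Variance estimation from squared residuals is classical~\cite{HC}.

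\paragraph*{Outline of the paper.}
Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:procedure} presents the procedure and the upper and lower bounds. Section~\ref{sec:ext} discusses very smooth variance functions and the use of unlabeled data, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{General framework}\label{sec:framework}

We consider the model
\begin{equation}\label{eq:model}
Y=f^*(X)+\sigma(X)\,\varepsilon\enspace,
\end{equation}
where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. We write $v=\sigma^2$, and $p(y|x)$ for the conditional density of $Y$. The data are $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)$ and $N\ge0$ further independent copies $X_{n+1},\dots,X_{n+N}$ of $X$. The pair $(X,Y)$ is independent of the data.

The length $\ell>0$ is fixed. The letters $c,C$ denote positive constants that may depend on $\ell$, $d$ and the parameters of the assumptions in force. They never depend on $n$, on $N$, or on the truncation level $s$ introduced below.

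\subsection{Assumptions}

\begin{assumption}\label{ass:var}
There are $0<v_0<v_1<\infty$ with $v_0\le v\le v_1$.
\end{assumption}

For $\zeta>0$, let $\Sigma(\zeta,\Lambda)$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $k=\lceil\zeta\rceil-1$ are bounded by $\Lambda$, and whose derivatives of order $k$ are $(\zeta-k)$-H\"older with constant $\Lambda$.

\begin{assumption}[Regularity]\label{ass:reg}
$X\in[0,1]^d$, $f^*\in\Sigma(\beta,\Lambda)$ and $v\in\Sigma(\gamma,\Lambda)$.
\end{assumption}

Only some of our results use the next condition. We write $\mathcal B(x,h)$ for a Euclidean ball.

\begin{assumption}[Lower density]\label{ass:low}
There is a compact set $\mathcal C\subset[0,1]^d$ with $\Pb_X(\mathcal C)=1$ such that
\begin{itemize}
\item $\Leb(\mathcal C\cap\mathcal B(x,h))\ge c_1h^d$ for all $x\in\mathcal C$ and $0<h\le1$,
\item $\Pb_X(A)\ge\mu_{\min}\Leb(A\cap\mathcal C)$ for all Borel sets $A$,
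\end{itemize}
where $c_1,\mu_{\min}>0$.
\end{assumption}

The \emph{strong density assumption} requires in addition that $\Pb_X$ has a density bounded by $\mu_{\max}$.

\subsection{Prediction interval with expected length}

A predictor $\Gamma$ maps each $x$ to a subset of $\R$. Its expected length is $\mathcal L(\Gamma)=\int\Leb(\Gamma(x))\,\Pb_X(dx)$. Put
\[
q(w,\theta)=w\log(\theta/w)\quad(w,\theta>0),\qquad \psi(z)=\sqrt{\max(z,0)}\enspace.
\]
The map $\theta\mapsto2\E[\psi(q(v(X),\theta))]$ is continuous, vanishes for small $\theta$, increases strictly once it is positive, and tends to infinity. So it takes the value $\ell$ at a unique $\theta^*$. Let $q^*(x)=q(v(x),\theta^*)$ and $\lambda^*=(2\pi\theta^*)^{-1/2}$. The predictor
\[
\Gamma^*_\ell(x)=\{y:\ p(y|x)\ge\lambda^*\}=\{y:\ (y-f^*(x))^2\le q^*(x)\}
\]
minimizes $\Pb(Y\notin\Gamma(X))$ subject to $\mathcal L(\Gamma)\le\ell$~\cite[Proposition~1]{DHZ}. This also follows from~\eqref{eq:excess} below, with no continuity assumption. The interval is empty where $v(x)>\theta^*$.

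\begin{assumption}[$\alpha$-Margin]\label{ass:margin}
There are $c_0,t_0>0$ such that, for $0<t\le t_0$,
\[
\mathcal M(t):=\int_\R\Pb_X\big(|p(y|X)-\lambda^*|\le t\big)\,dy\le c_0t^\alpha\enspace.
\]
\end{assumption}

This is the margin condition of~\cite{DHZ}. Define the \emph{critical length}
\[
\ell_c=2\max_{v_0\le w\le v_1}\sqrt{w\log(v_1/w)}\enspace,
\]
which equals $2\sqrt{v_1/e}$ when $v_0\le v_1/e$.

\begin{proposition}\label{prop:margin}
Under Assumption~\ref{ass:var}, Assumption~\ref{ass:margin} holds with $\alpha=1/2$ and fails for every $\alpha>1$. If $\ell>\ell_c$, then $q^*\ge c$ and Assumption~\ref{ass:margin} holds with $\alpha=1$. The constants depend only on $\ell,v_0,v_1$.
\end{proposition}

From now on $\alpha\in[0,1]$. Let $\Pall$ be the set of laws~\eqref{eq:model} that satisfy Assumptions~\ref{ass:var}, \ref{ass:reg} and~\ref{ass:margin} with given parameters. Let $\Plow$ and $\Pstr$ be the subsets that also satisfy, respectively, Assumption~\ref{ass:low} and the strong density assumption. Up to rescaling and Lipschitz extension, the setting of~\eqref{eq:DHZ} is $\Pstr$ with $\beta=\gamma=1$.

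\subsection{Measures of performance}

We use the two losses of~\cite{DHZ}. The penalized risk is
\[
R_\ell(\Gamma)=\Pb(Y\notin\Gamma(X))+\lambda^*\mathcal L(\Gamma)=1-\E_X\int_{\Gamma(X)}(p(y|X)-\lambda^*)\,dy\enspace,
\]
so the excess risk is
\begin{equation}\label{eq:excess}
\mathcal E_\ell(\Gamma)=R_\ell(\Gamma)-R_\ell(\Gamma^*_\ell)=\E_X\int_{\Gamma(X)\triangle\Gamma^*_\ell(X)}|p(y|X)-\lambda^*|\,dy\enspace.
\end{equation}
The second loss is $\mathcal H(\Gamma)=\E_X[\Leb(\Gamma(X)\triangle\Gamma^*_\ell(X))]$.

\section{Data-driven procedure}\label{sec:procedure}

We first calibrate arbitrary estimators of $f^*$ and $v$, and bound the losses in terms of their errors. We then choose estimators that give the optimal rates.

\subsection{Empirical prediction interval}

Let $n'=\lfloor n/3\rfloor$ and split the indices into
\[
I_1=\{1,\dots,n'\},\qquad I_2=\{n'+1,\dots,2n'\},\qquad I_3=\{2n'+1,\dots,n+N\}\enspace.
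\]
Then $K:=|I_3|\ge(n+N)/3$. Let $\hat f$ and $\tilde v$ be estimators built from the observations in $I_1\cup I_2$. As in~\cite{DHZ}, we fix $s\ge1$ and let $\hat v$ be the projection of $\tilde v$ onto $[1/s,s]$.

Put $L_\theta(x)=2\psi(q(\hat v(x),\theta))$. For a new feature $x$, let $\hat\theta(x)$ be the unique solution of
\begin{equation}\label{eq:calib}
L_\theta(x)+\sum_{i\in I_3}L_\theta(X_i)=(K+1)\,\ell\enspace.
\end{equation}
The empirical prediction interval is
\[
\hat\Gamma(x)=\big\{y:\ (y-\hat f(x))^2\le q(\hat v(x),\hat\theta(x))\big\}\enspace.
\]
It requires neither randomization nor a grid of labels.

\subsection{Theoretical guarantees}

\begin{proposition}\label{prop:length}
For every law of $(X,Y)$ and all estimators $\hat f,\tilde v$,
\[
\E[\mathcal L(\hat\Gamma)]=\ell\qquad\text{and}\qquad\E|\mathcal L(\hat\Gamma)-\ell|\le\frac{Cs(\ell+2)}{\sqrt{n+N}}\enspace,
\]
where $C$ is an absolute constant.
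\end{proposition}

In model~\eqref{eq:model}, the first identity gives
\[
\E[\mathcal E_\ell(\hat\Gamma)]=\Pb(Y\notin\hat\Gamma(X))-\Pb(Y\notin\Gamma^*_\ell(X))\enspace.
\]
To bound this quantity, define
\[
U(x)=|\hat v(x)-v(x)|\wedge1,\qquad m(x,u)=\psi(q^*(x)+u)-\psi(q^*(x)-u)\enspace.
\]
The function $m$ measures how sensitive the optimal half-length at $x$ is to a perturbation of size $u$.

\begin{proposition}\label{prop:oracle}
Under Assumption~\ref{ass:var}, for all estimators $\hat f,\tilde v$, and with $U=U(X)$,
\begin{align*}
\E[\mathcal E_\ell(\hat\Gamma)]&\le C\Big(\E(\hat f(X)-f^*(X))^2+\E U^2+\E[U\,m(X,CU)]+\frac1{n+N}\Big)\enspace,\\
\E[\mathcal H(\hat\Gamma)]&\le C\Big(\E|\hat f(X)-f^*(X)|+\E U^2+\E[m(X,CU)]+\frac1{\sqrt{n+N}}\Big)\enspace.
\end{align*}
\end{proposition}

No smoothness, margin or design condition is used here, and no supremum norm appears. The error on the mean always enters the excess risk quadratically. The error on the variance costs at most $\E U^{3/2}$, because $m(x,u)\le\sqrt{2u}$. This exponent arises where $v(x)$ is close to $\theta^*$: an error $\delta$ then creates or removes an interval of length about $\sqrt\delta$, on which $|p-\lambda^*|$ is about $\delta$.

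\subsection{Rates of convergence}

\paragraph*{Estimators of the mean and the variance.}
Take an index set $I$, an order $\zeta>0$ and a function $b\ge0$. For $x\in[0,1]^d$, consider the convex program
\begin{equation}\label{eq:program}
\min_{w\in\R^I}\ \sum_{i\in I}|w_i|\big(\|X_i-x\|^\zeta+b(X_i)\big)+\|w\|_2\enspace,
\end{equation}
subject to $\sum_iw_iP(X_i)=P(x)$ for all polynomials $P$ of degree less than $\zeta$. Its value is $+\infty$ if it is infeasible. Otherwise the minimizer is unique, since $\|\cdot\|_2$ is strictly convex on the hyperplane $\sum_iw_i=1$. Let $\rho(x)$ be the minimum of $1$ and the value of~\eqref{eq:program}. Let $w(x)$ be the minimizer if $\rho(x)<1$, and $w(x)=0$ otherwise.

Write $(w^f,\rho_f)$ for the output with $(I,\zeta,b)=(I_1,\beta,0)$, and $(w^v,\rho_v)$ for the output with $(I,\zeta,b)=(I_2,\gamma,\rho_f^2)$. We set
\begin{equation}\label{eq:estimators}
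\hat f(x)=\sum_{i\in I_1}w^f_i(x)Y_i,\qquad\tilde v(x)=\sum_{i\in I_2}w^v_i(x)\big(Y_i-\hat f(X_i)\big)^2\enspace.
\end{equation}
The cost $\rho_f^2$ keeps the variance estimator away from points where the mean is poorly estimated.

\paragraph*{Upper bounds.}
Let $r_n=n^{-\beta/(2\beta+d)}$ and $\eta_n=n^{-\gamma/(2\gamma+d)}$. We distinguish three cases, each with its own exponent $a$ and scale $\delta_n$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c|c|c|c}
case & length & class $\mathcal P$ & $a$ & $\delta_n$\\\hline
(i) & $\ell>\ell_c$ & $\Pall$, $\Plow$ or $\Pstr$ & $1$ & $\eta_n$\\
(ii) & $\ell\le\ell_c$ & $\Plow$ or $\Pstr$ & $\alpha\vee\frac12$ & $\eta_n$\\
(iii) & $\ell\le\ell_c$ & $\Pall$ & $\alpha\vee\frac12$ & $n^{-\gamma/((a+3/2)\gamma+d)}$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:upper}
Let $\hat\Gamma$ be built from~\eqref{eq:estimators} with any $s\ge\max(v_1,1/v_0)$. In each case, for all $n\ge3$ and $N\ge0$,
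\[
\sup_{\mathcal P}\E[\mathcal E_\ell(\hat\Gamma)]\le C\big(r_n^2+\delta_n^{1+a}\big),\qquad\sup_{\mathcal P}\E[\mathcal H(\hat\Gamma)]\le C\big(r_n+\delta_n^{a}\big)\enspace.
\]
\end{theorem}

Since $C$ does not depend on $s$, the choice $s=\log n$ is valid for large $n$ and costs nothing in these bounds. The procedure then depends only on $\ell$, $\beta$ and $\gamma$, and it is the same in all three cases.

\paragraph*{Lower bounds.}
Call $\kappa\in[0,1/2]$ \emph{admissible} if it is a sum of $d$ elements of $[0,1/\gamma]\cup\{1/2,1/3,1/4,\dots\}$. This holds whenever $\kappa\gamma\le d$. In particular, every $\kappa\in[0,1/2]$ is admissible in the Lipschitz setting.

\begin{theorem}\label{thm:lower}
Let $\ell\ne\ell_c$. Suppose that $\Lambda,c_0,\mu_{\max}$ are large enough and $t_0,c_1,\mu_{\min}$ are small enough, in terms of $d,\alpha,\beta,\gamma,\ell,v_0,v_1$. For the class $\Pstr$ in case (ii), suppose also that $a-1/2$ is admissible. Then in each case, for all $n\ge C$ and $N\ge0$,
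\[
\inf_{\tilde\Gamma}\sup_{\mathcal P}\E[\mathcal E_\ell(\tilde\Gamma)]\ge c\big(r_n^2+\delta_n^{1+a}\big),\qquad\inf_{\tilde\Gamma}\sup_{\mathcal P}\E[\mathcal H(\tilde\Gamma)]\ge c\big(r_n+\delta_n^{a}\big)\enspace.
\]
The infima are over all data-driven prediction sets, which may be randomized and may use $\Pb_X$.
\end{theorem}

Thus the margin exponent affects only the variance term. A lower bound on the design density improves that term when $\ell<\ell_c$ and $\alpha>1/2$. It brings no gain when $\ell>\ell_c$, or when $\ell<\ell_c$ and $\alpha\le1/2$.

\section{Extension and comparison}\label{sec:ext}

\subsection{Very smooth variance and bounded design density}

For $\Pall$ and $\Plow$, the two theorems match for all $\alpha,\beta,\gamma,d$. For $\Pstr$ we assumed admissibility. The next result shows that this condition is mild, and that it cannot simply be dropped.

\begin{proposition}\label{prop:adm}
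\begin{enumerate}
\item Let $u_1=2$ and $u_{j+1}=u_j(u_j+1)$, so that $(u_j)=(2,6,42,1806,\dots)$. If $\gamma\le u_d$, every $\kappa\in[0,1/2]$ is admissible.
\item Let $d=1$, suppose that $\kappa=\alpha-1/2>0$ is not admissible, and put $k=\lfloor1/\kappa\rfloor$. Then, for each $\alpha'<1$ with $\alpha'\le1/2+1/k$, all laws in $\Pstr$ satisfy Assumption~\ref{ass:margin} with exponent $\alpha'$ and common constants.
\end{enumerate}
\end{proposition}

In the second situation, Theorem~\ref{thm:upper} applies with some $\alpha'>\alpha$. Moreover $1/k$ is admissible, so Theorem~\ref{thm:lower} applies to the subclass with margin exponent $1/2+1/k$. For $\ell<\ell_c$, the minimax rates are therefore those of case (ii) with $a=1/2+1/k$. This holds up to constants if $k\ge3$, and up to a factor $n^{o(1)}$ if $k=2$.

\subsection{The role of the unlabeled sample}\label{sec:unlabeled}

In multi-class classification, the expected size can be almost flat as a function of the threshold. A small error on the size then moves the threshold by a large amount, and its cost is linear. In model~\eqref{eq:model}, a fixed proportion of the optimal intervals have length at least $\ell/2$, and their endpoints move with the threshold at a speed bounded below. An error on the length then has a quadratic cost. This is why Proposition~\ref{prop:oracle} has $(n+N)^{-1}$ where~\cite{CDH} has $(n+N)^{-1/2}$.

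Unlabeled data thus do not change the minimax rates of Theorems~\ref{thm:upper} and~\ref{thm:lower}. They do tighten the bound of Proposition~\ref{prop:length} on the fluctuations of $\mathcal L(\hat\Gamma)$ from one sample to another.

\section{Conclusion}\label{sec:conclusion}

We have found the minimax rates for prediction intervals with controlled expected length in the setting of~\cite{DHZ}, and extended them to arbitrary H\"older smoothness and arbitrary designs. Two cases are left without a matching lower bound: the single length $\ell=\ell_c$, and the class $\Pstr$ when $\ell<\ell_c$, $d\ge2$ and $a-1/2$ is not admissible. The latter requires $\gamma>u_d$. Our procedure also uses $\beta$ and $\gamma$, and we have not studied adaptation to them.

\newpage
\appendix
\section*{Appendix}

Section~\ref{app:tech} collects the bounds on the estimators~\eqref{eq:estimators} and a form of Assouad's lemma. The remaining sections prove the results in the order in which they were stated.

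\section{Technical results}\label{app:tech}

\subsection{Bounds on the weights}

In this subsection $|I|=n'$. Let $\Phi(x)\in\R^{D}$ be the vector of monomials of degree less than $\zeta$. The constraint in~\eqref{eq:program} reads $\sum_iw_i\Phi(X_i)=\Phi(x)$.

\begin{lemma}\label{lem:any}
For every law $\Pb_X$ on $[0,1]^d$, every deterministic $b\ge0$ and every $t>0$,
\[
\Pb(\rho(X)>t)\le C\big(n^{-1}t^{-2-d/\zeta}+t^{-1}\E b(X)\big)\enspace.
\]
\end{lemma}

\begin{proof}
Let $0<u\le1$ and $R=\lceil u^{-2}\rceil$. Partition the cube into $\lceil u^{-1/\zeta}\rceil^d$ cells of side at most $u^{1/\zeta}$. Consider the $n'+1$ points $(X_i)_{i\in I}$ and $X$, counted with multiplicity, and discard those where $b>u$.

In each cell, repeat the following step $R$ times, or until no point is left. Among the remaining vectors $\Phi(\cdot)$, choose a basis of their span with maximal volume, and remove the corresponding points. By Cramer's rule, each remaining vector is a combination of this basis with coefficients in $[-1,1]$.

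A surviving point has $R$ such representations, on disjoint sets of at most $D$ other points of its cell. Their average $w$ is feasible at that point, with $\|w\|_1\le D$ and $\|w\|_2^2\le D/R$. So the program at this point, built from the other $n'$ points, has value at most $C'u$, where $C'=D(d^{\zeta/2}+1)+\sqrt D$.

At most $DR\lceil u^{-1/\zeta}\rceil^d\le Cu^{-2-d/\zeta}$ points were removed. By exchangeability,
\[
\Pb(\rho(X)>C'u)\le\frac{Cu^{-2-d/\zeta}}{n'+1}+\Pb(b(X)>u)\enspace.
\]
For $t<1$, take $u=t/C'$ and use Markov's inequality. For $t\ge1$ the probability is zero.
\end{proof}

\begin{lemma}\label{lem:low}
Let Assumption~\ref{ass:low} hold, and let $b$ be a random function independent of $(X_i)_{i\in I}$. For $k\ge1$ and $x\in\mathcal C$,
\[
\|\rho(x)\|_{L_k}\le C_k\Big(n^{-\zeta/(2\zeta+d)}+\sup_{z\in\mathcal C}\|b(z)\|_{L_k}\Big)\enspace.
\]
\end{lemma}

\begin{proof}
We compare with local polynomial weights, as analyzed in~\cite{AT}. Let $h=n^{-1/(2\zeta+d)}$, $S=\mathcal C\cap\mathcal B(x,h)$ and $\pi_S=\mu_{\min}\Leb(S)\asymp h^d$. The law $\Pb_X$ is a mixture in which the uniform law on $S$ has weight $\pi_S$. On an enlarged probability space, let $\chi_i$ indicate that $X_i$ was drawn from this component. Put $\Phi_i=\Phi((X_i-x)/h)$ and $A=\sum_i\chi_i\Phi_i\Phi_i^\top$.

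A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere, there is $\epsilon>0$ such that $\Leb\{z\in\mathcal B(0,1):|u^\top\Phi(z)|\le\epsilon\}\le c_1/2$ for all unit vectors $u$. Since $(S-x)/h$ has measure at least $c_1$, we get $\lambda_{\min}(\E A)\ge n'\pi_S\epsilon^2/2$. Apply Bernstein's inequality to each entry of $A$. Outside an event of probability $Ce^{-cnh^d}$, we have $\lambda_{\min}(A)\ge cnh^d$ and $\sum_i\chi_i\le Cnh^d$.

In that case the weights $w_i=\chi_i\Phi(0)^\top A^{-1}\Phi_i$ are feasible, with $\|w\|_1\le C$ and $\|w\|_2\le C(nh^d)^{-1/2}=Ch^\zeta$. Hence $\rho(x)\le Ch^\zeta+\sum_i|w_i|b(X_i)$. We conclude by Minkowski's inequality conditionally on $(X_i,\chi_i)_{i\in I}$, and by $\rho\le1$ on the exceptional event.
\end{proof}

\subsection{Rates of convergence for the mean and variance estimators}

\begin{lemma}\label{lem:est}
Let Assumptions~\ref{ass:var} and~\ref{ass:reg} hold and $s\ge\max(v_1,1/v_0)$. The estimators~\eqref{eq:estimators} satisfy
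\begin{gather}
\E(\hat f(X)-f^*(X))^2\le Cr_n^2,\qquad\E U(X)^2\le C(\eta_n^2+r_n^2)\enspace,\label{eq:L2}\\
\Pb(U(X)>t)\le C\big(n^{-1}t^{-2-d/\gamma}+r_n^2\,t^{-1}\big)\quad\text{for all }t>0\enspace.\label{eq:tail}
\end{gather}
If Assumption~\ref{ass:low} also holds, then
\begin{equation}\label{eq:pointwise}
\sup_{x\in\mathcal C}\|U(x)\|_{L_3}\le C(\eta_n+r_n^2)\enspace.
\end{equation}
\end{lemma}

\begin{proof}
Let $[\,\cdot\,]_k$ be the $L_k$ norm conditionally on all the features, which determine the weights. We claim that for $k\ge2$ and every $x$,
\begin{equation}\label{eq:cond}
[\hat f(x)-f^*(x)]_k\le C_k\rho_f(x),\qquad[U(x)]_k\le C_k\rho_v(x)\enspace.
\end{equation}
Each bound is immediate when the corresponding $\rho$ equals $1$, so suppose that it is smaller.

The weights $w^f$ reproduce the Taylor polynomial of $f^*$ at $x$. The bias of $\hat f(x)$ is therefore at most $C\sum_i|w_i^f|\|X_i-x\|^\beta$. Its stochastic part is Gaussian with variance at most $v_1\|w^f\|_2^2$. This proves the first bound.

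For $i\in I_2$, put $e_i=\hat f(X_i)-f^*(X_i)$ and $Z_i=v(X_i)(\varepsilon_i^2-1)-2\sigma(X_i)\varepsilon_ie_i$. Then
\[
\tilde v(x)-v(x)=\Big(\sum_iw_i^vv(X_i)-v(x)\Big)+\sum_iw_i^ve_i^2+\sum_iw_i^vZ_i\enspace.
\]
The first term is at most $C\sum_i|w_i^v|\|X_i-x\|^\gamma$ in absolute value. By the first bound in~\eqref{eq:cond}, the second has norm at most $C_k\sum_i|w^v_i|\rho_f(X_i)^2$. Given also the labels in $I_1$, the $Z_i$ are independent and centered, and $[Z_i]_k\le C_k$. The Marcinkiewicz--Zygmund and Minkowski inequalities bound the norm of the third term by $C_k\|w^v\|_2$. Since $U\le|\tilde v-v|$, this proves~\eqref{eq:cond}.

By Lemma~\ref{lem:any},
\[
\E\rho_f(X)^2\le r_n^2+Cn^{-1}\int_{r_n}^1t^{-1-d/\beta}\,dt\le Cr_n^2\enspace.
\]
Now apply Lemma~\ref{lem:any} conditionally on $(X_i)_{i\in I_1}$, with $b=\rho_f^2$. It shows that $\rho_v(X)$ satisfies the tail bound in~\eqref{eq:tail}. Integrating this bound against $2t\,dt$ over $[\eta_n,1]$ gives $\E\rho_v(X)^2\le C(\eta_n^2+r_n^2)$. With~\eqref{eq:cond}, we obtain~\eqref{eq:L2}.

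Next fix $k>2+d/\gamma$. By~\eqref{eq:cond} and Markov's inequality,
\[
\Pb(U(X)>t)\le C\,\E\big[1\wedge(\rho_v(X)/t)^k\big]=C\int_0^1\Pb\big(\rho_v(X)>tu^{1/k}\big)\,du\enspace,
\]
and~\eqref{eq:tail} follows from the tail bound for $\rho_v(X)$.

Finally, under Assumption~\ref{ass:low}, Lemma~\ref{lem:low} gives $\|\rho_f(z)\|_{L_6}\le Cr_n$ on $\mathcal C$. A second application gives $\|\rho_v(x)\|_{L_3}\le C(\eta_n+r_n^2)$, and~\eqref{eq:pointwise} follows from~\eqref{eq:cond}.
\end{proof}

\subsection{A form of Assouad's lemma}

\begin{lemma}\label{lem:assouad}
Let $P_\omega$, $\omega\in\{0,1\}^M$, be laws of the form~\eqref{eq:model} with a common marginal $\Pb_X$, and let $\Pi=\Pb_X\otimes\Leb$. Suppose that $\mathrm{KL}(P_\omega,P_{\omega'})\le C/n$ whenever $\omega$ and $\omega'$ differ in one coordinate. Let $S_1,\dots,S_M\subset\R^d\times\R$ be disjoint sets of finite positive $\Pi$-measure. Suppose that, on $S_j$, the function $p_\omega-\lambda^*_\omega$ is at least $\tau>0$ for one value of $\omega_j$ and at most $-\tau$ for the other, whatever the other coordinates. Then every $\tilde\Gamma$ satisfies
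\[
\max_\omega\E_\omega[\mathcal H(\tilde\Gamma)]\ge c\sum_j\Pi(S_j),\qquad\max_\omega\E_\omega[\mathcal E_\ell(\tilde\Gamma)]\ge c\,\tau\sum_j\Pi(S_j)\enspace.
\]
\end{lemma}

\begin{proof}
Let $T_j\in[0,1]$ be the $\Pi$-proportion of $S_j$ on which $\tilde\Gamma$ disagrees with the optimal rule for $\omega_j=0$. The proportion on which it disagrees with the optimal rule for $\omega_j=1$ is $1-T_j$. Let $\omega,\omega'$ differ only in that $\omega_j=0$ and $\omega'_j=1$. The unlabeled data have the same law under both, so the divergence between the two laws of the data is at most $C$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$~\cite[Lemma~2.6]{Tsy} gives $\E_\omega T_j+\E_{\omega'}(1-T_j)\ge\frac12e^{-C}$. Multiply by $\Pi(S_j)$, average over $\omega$, sum over $j$, and use~\eqref{eq:excess}.
\end{proof}

\section{Proof of Section~\ref{sec:framework}}

We start with some consequences of Assumption~\ref{ass:var} that are used throughout. Put $\theta_-=e\ell^2/4$ and $\theta_+=2v_1\exp(2\ell^2/v_0)$. We have
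\begin{equation}\label{eq:qbounds}
q(w,\theta)\le\theta/e\ \text{ for all }w>0,\qquad q(w,\theta_+)\ge\ell^2\ \text{ for }w\in[v_0/2,2v_1]\enspace.
\end{equation}
Hence $\theta^*\in[\theta_-,\theta_+]$ and $|q^*|\le C$. Let $F=\{x:\psi(q^*(x))\ge\ell/4\}$. Since $\ell/2=\E\psi(q^*(X))\le\ell/4+C\Pb_X(F)$, there is a constant $c_*>0$ with
\begin{equation}\label{eq:F}
\Pb_X(F)\ge c_*\enspace.
\end{equation}
Write $z=q^*(x)-(y-f^*(x))^2$. Then $p(y|x)=\lambda^*\exp(z/(2v(x)))$ and $z\le C$. So $p(y|x)-\lambda^*$ has the sign of $z$, and
\begin{equation}\label{eq:key}
c(|z|\wedge1)\le|p(y|x)-\lambda^*|\le C(|z|\wedge1)\enspace.
\end{equation}
Let $\bar m(u)=\E\,m(X,u)$. The set $\{y:|z|\le u\}$ has length $2m(x,u)$. Thus~\eqref{eq:key} gives
\begin{equation}\label{eq:Mm}
2\bar m(u)\le\mathcal M(Cu)\ \text{ for }u>0,\qquad\mathcal M(t)\le2\bar m(Ct)\ \text{ for }0<t\le c\enspace.
\end{equation}
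Finally, $m(x,u)\le\sqrt{2u}$ for all $x$. Also $m(x,u)\le2u/\sqrt{q^*(x)}$ if $q^*(x)>0$, and $m(x,u)=0$ if $q^*(x)\le-u$. Therefore
\begin{equation}\label{eq:mbar}
\bar m(u)\le\sqrt{2u}\ \Pb(|q^*(X)|\le u)+2u\,\E\big[q^*(X)^{-1/2}\one_{\{q^*(X)>u\}}\big]\enspace.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:margin}]
The case $\alpha=1/2$ follows from~\eqref{eq:Mm} and $\bar m(u)\le\sqrt{2u}$. For $x\in F$ and $u\le1$ we have $m(x,u)\ge cu$. By~\eqref{eq:F} and~\eqref{eq:Mm}, $\mathcal M(t)\ge ct$ for small $t$, which excludes $\alpha>1$.

If $\ell>\ell_c$, continuity gives $\theta_1>v_1$ such that $2\psi(q(w,\theta_1))<\ell$ for all $w\in[v_0,v_1]$. Then $\theta^*>\theta_1$ and $q^*\ge v_0\log(\theta_1/v_1)$. So $m(x,u)\le Cu$, and~\eqref{eq:Mm} gives the exponent $1$.
\end{proof}

Under Assumption~\ref{ass:margin}, combining~\eqref{eq:Mm} with $\bar m(u)\le\sqrt{2u}$ also gives
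\begin{equation}\label{eq:ma}
\bar m(u)\le Cu^{\alpha\vee1/2}\quad\text{for all }u>0\enspace.
\end{equation}

\section{Proof of Section~\ref{sec:procedure}}

\subsection{Length control}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Condition on the observations in $I_1\cup I_2$. The $K+1$ points $(X_i)_{i\in I_3}$ and $X$ are exchangeable, and $\hat\theta(X)$ is a symmetric function of them. At $x=X$ and $\theta=\hat\theta(X)$, the $K+1$ terms on the left of~\eqref{eq:calib} therefore have the same expectation. This proves $\E[\mathcal L(\hat\Gamma)]=\ell$.

Let $\theta_s=s\exp(s\ell^2/4)$ and $B=s(\ell+2)$. For $w\in[1/s,s]$ we have $\ell^2/4\le q(w,\theta_s)\le s/e+s^2\ell^2/4$. So $\ell\le L_{\theta_s}\le B$, and $\hat\theta(x)\le\theta_s$ for all $x$. Put
\[
G(\theta)=\int L_\theta\,d\Pb_X,\qquad G_K(\theta)=\frac1K\sum_{i\in I_3}L_\theta(X_i),\qquad Z=\sup_{\theta\le\theta_s}|G_K(\theta)-G(\theta)|\enspace.
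\]
For $\theta\le\theta_s$,
\[
L_\theta(x)=\int_0^B\one_{\{\hat v(x)\exp(u^2/(4\hat v(x)))<\theta\}}\,du\enspace.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality, applied for each $u$, gives $\E Z\le CB/\sqrt K$.

By~\eqref{eq:calib}, $|G_K(\hat\theta(x))-\ell|\le B/K$, so $|G(\hat\theta(x))-\ell|\le Z+B/K$ for every $x$. By monotonicity, $\mathcal L(\hat\Gamma)$ lies between $G(\inf_x\hat\theta(x))$ and $G(\sup_x\hat\theta(x))$. As $G$ is continuous, $|\mathcal L(\hat\Gamma)-\ell|\le Z+B/K$.
\end{proof}

\subsection{Excess-risk control}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Let $\Av$ denote the average over the $K+1$ points $(X_i)_{i\in I_3}$ and $X$, and let $\theta=\hat\theta(X)$. For each $x$, consider the interval with center $\hat f(x)$ and length $L_\theta(x)$. Let $H(x)$ be the length of its symmetric difference with $\Gamma_\ell^*(x)$, and let $E(x)$ be the integral of $|p(\cdot|x)-\lambda^*|$ over that difference. By exchangeability,
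\[
\E[\mathcal H(\hat\Gamma)]=\E[\Av H],\qquad\E[\mathcal E_\ell(\hat\Gamma)]=\E[\Av E]\enspace.
\]

\emph{Step 1: a good event.}
Let $\Omega$ be the event that $\Av\one_F\ge c_*/2$ and that $|\hat v-v|\le v_0/2$ at no fewer than half of the $K+1$ points. By~\eqref{eq:F} and the inequalities of Chebyshev and Markov,
\[
\Pb(\Omega^c)\le C\big(K^{-1}+\E U(X)^2\big)\enspace.
\]
Since $\Av L_\theta=\ell$, we always have $\Av E\le C\Av H\le C$. The contribution of $\Omega^c$ is thus of the required order, and we work on $\Omega$ from now on.

By~\eqref{eq:qbounds}, $\theta\in[\theta_-,\theta_+]$. Put $\hat q=q(\hat v\wedge\theta_+,\theta)$, so that $L_\theta=2\psi(\hat q)$. We can write
\[
\hat q-q^*=\xi+tv,\qquad t=\log(\theta/\theta^*),\qquad\xi=\hat q-q(v,\theta)\enspace.
\]
The function $q(\cdot,\theta)$ is bounded on $(0,\theta_+]$ and Lipschitz on $[v_0/2,\theta_+]$, uniformly in $\theta\in[\theta_-,\theta_+]$. Hence $|\hat q|\le C$ and $|\xi|\le CU$.

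\emph{Step 2: the pointwise losses.}
Let $D=\psi(\hat q)-\psi(q^*)$. We claim that
\begin{equation}\label{eq:pointloss}
H\le2|\hat f-f^*|+2|D|,\qquad E\le C(\hat f-f^*)^2+C|D|\,|\hat q-q^*|\enspace.
\end{equation}
The first bound is the triangle inequality. For the second, consider the map $u\mapsto\Pb(|\sigma(x)\varepsilon-u|\le r)$. It is even, and its second derivative is bounded uniformly in $r\ge0$ and $x$. Moving the center from $\hat f(x)$ to $f^*(x)$ keeps the length fixed, so it changes $E(x)$ by at most $C(\hat f(x)-f^*(x))^2$. After this move the symmetric difference has length $2|D(x)|$. On it, $(y-f^*(x))^2$ lies between $q^*(x)$ and $\hat q(x)$, except on a null set. Now~\eqref{eq:key} gives the claim.

\emph{Step 3: the length equation.}
Let $\Delta=\ell/2-\Av\psi(q^*)$. This is an average of bounded, independent, centered variables, so $\E\Delta^2\le C/K$. By~\eqref{eq:calib}, $\Av D=\Delta$. Put
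\[
J=\Av\big[|D|\,|\xi+tv|\big],\qquad W_j=\Av\big[U^j\,m(\cdot,CU)\big]\quad(j=0,1)\enspace,
\]
and $S=\{x:|\xi(x)|\le v_0|t|\}$. On $S$ we have $|\xi+tv|\le2v_1|t|$, and $D$ is zero or has the sign of $t$. Therefore
\[
\Av[|D|\one_S]=\big|\Av[D\one_S]\big|\le|\Delta|+\Av[|D|\one_{S^c}]\enspace.
\]
On $S^c$ we have $|t|\le CU$ and $|\xi+tv|\le CU$, and thus $|D|\le m(\cdot,CU)$. It follows that
\begin{equation}\label{eq:J}
\Av|D|\le|\Delta|+2W_0,\qquad J\le C\big(|t|\,|\Delta|+W_1\big)\enspace.
\end{equation}

\emph{Step 4: eliminating $t$.}
On $F$ we have $|D|\ge c|\hat q-q^*|$. Indeed, if $\hat q\ge0$ then $|D|=|\hat q-q^*|/(\psi(\hat q)+\psi(q^*))$. If $\hat q<0$ then $|D|\ge\ell/4$, while $|\hat q-q^*|\le C$. Since $(\xi+tv)^2\ge v_0^2t^2/2-\xi^2$ and $\Av\one_F\ge c_*/2$, we get
\[
t^2\le C\big(J+\Av U^2\big)\enspace.
\]
Inserting this in~\eqref{eq:J} and using Young's inequality gives $J\le C(\Delta^2+\Av U^2+W_1)$.

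Combine this bound and the first part of~\eqref{eq:J} with~\eqref{eq:pointloss}, and take expectations. Each of the $K+1$ points has law $\Pb_X$ and is independent of $(\hat f,\hat v)$, so the result follows.
\end{proof}

\subsection{Rates of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $U=U(X)$ and $V_j=\E[U^jm(X,CU)]$. In all cases $\eta_n\le\delta_n\le1$, $1/2\le a\le1$ and $n^{-1}\le r_n^2$. By Proposition~\ref{prop:oracle} and~\eqref{eq:L2}, it is enough to prove
\begin{equation}\label{eq:goal}
V_j\le C\big(\delta_n^{j+a}+r_n^{j+1}\big),\qquad j=0,1\enspace.
\end{equation}
Put $\delta=\delta_n\vee r_n^2$. As $a\ge1/2$, we have $\delta^{j+a}\le\delta_n^{j+a}+r_n^{j+1}$.

\emph{Case (i).} By Proposition~\ref{prop:margin}, $q^*\ge c$, so $m(x,u)\le Cu$. Then~\eqref{eq:goal} follows from~\eqref{eq:L2}.

\emph{Case (ii).} By~\eqref{eq:pointwise}, $\Pb(U(x)>2^i\delta)\le C8^{-i}$ for every $x\in\mathcal C$. Condition on $X$, split according to the size of $U$, and use~\eqref{eq:ma}. Since $j+a\le2$,
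\[
V_j\le\delta^j\bar m(C\delta)+C\sum_{i\ge0}8^{-i}(2^{i+1}\delta)^j\,\bar m(C2^{i+1}\delta)\le C\delta^{j+a}\enspace.
\]

\emph{Case (iii).} Use~\eqref{eq:ma} on $\{U\le\delta\}$ and $m(x,u)\le\sqrt{2u}$ on its complement. This gives
\[
V_j\le C\delta^{j+a}+C\,\E\big[U^{j+1/2}\one_{\{U>\delta\}}\big]\enspace.
\]
As $U\le1$, integration of~\eqref{eq:tail} yields
\begin{align*}
\E\big[U^{3/2}\one_{\{U>\delta\}}\big]&\le C\big(n^{-1}\delta^{-1/2-d/\gamma}+r_n^2\big)\enspace,\\
\E\big[U^{1/2}\one_{\{U>\delta\}}\big]&\le C\big(n^{-1}\delta^{-3/2-d/\gamma}+r_n^2\delta^{-1/2}\big)\enspace.
\end{align*}
Finally $n^{-1}=\delta_n^{a+3/2+d/\gamma}\le\delta^{a+3/2+d/\gamma}$ and $r_n^2\delta^{-1/2}\le r_n$, which proves~\eqref{eq:goal}.
\end{proof}

\subsection{Lower bounds}

Fix a smooth function $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and has $\phi'<0$ on $(1/2,1)$. We use the following standard fact. A sum of disjointly supported translates of a fixed smooth bump, scaled to width $h$ and height $O(h^\zeta)$, has a $\zeta$-H\"older norm bounded independently of $h$.

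\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to obtain each term of the bounds from its own family of laws. Throughout, $n$ is large.

\medskip
\emph{Step 1: the mean term.}
Let $\Pb_X$ be uniform on $[0,1]^d$ and $v\equiv v_1$. Take $h=r_n^{1/\beta}$ and $M\asymp h^{-d}$ disjoint balls $\mathcal B(z_j,h)$ in the cube. Put $\phi_j(x)=\phi(\|x-z_j\|/h)$ and $f_\omega=r_n\sum_j\omega_j\phi_j$.

Here $q^*\equiv\ell^2/4$. By~\eqref{eq:Mm} and~\eqref{eq:mbar} the margin condition holds with exponent $1$, so all these laws are in $\Pstr$. Neighboring laws have divergence at most $Cr_n^2h^d=C/n$. By~\eqref{eq:key}, Lemma~\ref{lem:assouad} applies with $\tau=cr_n$ and
\[
S_j=\{\phi_j=1\}\times[\ell/2+r_n/3,\ \ell/2+2r_n/3]\enspace.
\]
Since $\sum_j\Pi(S_j)\asymp r_n$, we obtain the terms $r_n$ and $r_n^2$.

\medskip
\emph{Step 2: the variance term in case (i).}
Let $\Pb_X$ be uniform, $f^*=0$, $\delta=\eta_n$ and $h=\delta^{1/\gamma}$. Fix $\bar v\in(v_0,v_1)$ with $\bar v\ne\ell^2/4$. With $2M\asymp h^{-d}$ bumps as above, put
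\[
v_\omega=\bar v+\delta\sum_{j=1}^M\big(\omega_j\phi_j+(1-\omega_j)\phi_{M+j}\big)\enspace.
\]
The law of $v_\omega(X)$ does not depend on $\omega$, so neither does $\theta^*$. By the intermediate value theorem, $q(w,\theta^*)=\ell^2/4$ for some $w\in[\bar v,\bar v+\delta]$. Uniformly on this interval, $q(\cdot,\theta^*)$ therefore tends to $\ell^2/4$, and its derivative tends to $\ell^2/(4\bar v)-1\ne0$.

As in Step~1, the laws are in $\Pstr$ and neighbors have divergence at most $C\delta^2h^d=C/n$. On $\{\phi_j=1\}$, the function $q^*$ takes one of two values according to $\omega_j$, and these values differ by an amount of order $\delta$. Let $S_j$ consist of the $(x,y)$ with $\phi_j(x)=1$ and $y^2$ in the middle third between them. Lemma~\ref{lem:assouad} applies with $\tau=c\delta$ and $\sum_j\Pi(S_j)\asymp\delta$. It gives the terms $\delta$ and $\delta^2$.

\medskip
\emph{Step 3: reduction of cases (ii) and (iii).}
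Now $\ell<\ell_c$. Put $\delta=\delta_n$ and $\kappa=a-1/2\in[0,1/2]$. By continuity, there are $v_0\le v_*<\theta<v_1$ with $\ell_*:=2\psi(q(v_*,\theta))>\ell$. Let $Q=[0,b_0]^d$, where $b_0\le1/8$ is a small constant.

In Steps 4 and 5 we construct a measure $\nu$ on $Q$, a function $g$ that is nonnegative on $Q$, and bumps $\phi_1,\dots,\phi_M$ with values in $[0,1]$ and disjoint supports. On $[-b_0/2,3b_0/2]^d$, the functions $g$ and $\delta\sum_j\omega_j\phi_j$ will have bounded $\gamma$-H\"older norms. The supremum of $|g|$ on this set and the mass $\nu(Q)$ will be as small as we wish, for $b_0$ small and $n$ large. With $A_j=\{x\in Q:\phi_j(x)=1,\ g(x)\le\delta/2\}$, they will satisfy:
\begin{enumerate}
\item[(P1)] $\nu(\phi_j>0)\le C/(n\delta^2)$ for each $j$;
\item[(P2)] $\sum_j\nu(A_j)\ge c\delta^\kappa$;
\item[(P3)] $\nu(g\le t)\le Ct^\kappa$ for $t\ge\delta$;
\item[(P4)] $\nu\big(|\delta+g-2\delta\sum_j\phi_j|\le t\big)\le Ct\delta^{\kappa-1}$ for $0<t\le\delta/4$.
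\end{enumerate}
We first show that these objects give the theorem.

\emph{The laws.} Let $Q_i=Q+(\frac{i-1}4,0,\dots,0)$ for $i=1,\dots,4$, and let $f^*=0$. On $Q_1$, set
\[
v_\omega=\theta+\delta+g-2\delta\sum_j\omega_j\phi_j\enspace.
\]
On $Q_2$, use the translate of this formula with $1-\omega_j$ in place of $\omega_j$. Set $v_\omega=v_*$ on $Q_3$ and $v_\omega=v_1$ on $Q_4$. Each formula takes values in $[v_0,v_1]$ on the $b_0/2$-neighborhood of its cube. Interpolating with the constant $v_1$ through fixed smooth cutoffs extends $v_\omega$ to $[0,1]^d$, with values in $[v_0,v_1]$ and bounded $\gamma$-H\"older norm.

Let $\Pb_X$ be $\nu$ on $Q_1$ and its translate on $Q_2$. On $Q_3$ and $Q_4$, let it be uniform with masses $\pi_3$ and $\pi_4=1-2\nu(Q)-\pi_3$, where
\[
\pi_3\,\ell_*+\int_{Q_1\cup Q_2}2\psi(q(v_\omega,\theta))\,d\Pb_X=\ell\enspace.
\]
Changing $\omega_j$ exchanges the values of $v_\omega$ on two translated sets. Hence the distribution of $v_\omega$ on $Q_1\cup Q_2$, and so $\pi_3$, do not depend on $\omega$. The integral is $O(\sqrt\delta)$, because $v_\omega\ge\theta-\delta$ there. So $\pi_3\to\ell/\ell_*\in(0,1)$, and $\pi_4\ge c$ when $b_0$ is small. By construction, $\theta^*=\theta$ for every $\omega$.

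\emph{The margin condition.} On $Q_3\cup Q_4$ we have $|q^*|\ge c$, so these cubes contribute at most $Cu$ to~\eqref{eq:mbar}. On $Q_1\cup Q_2$ we have $q^*\le C\delta$ and $|q^*|\asymp|v_\omega-\theta|$. To find the distribution of $v_\omega$ there, we may take $\omega=(1,\dots,1)$. We then use (P4) at scales below $\delta/4$, and (P3) with $v_\omega-\theta\ge g-\delta$ at larger scales. This gives
\[
\Pb\big(X\in Q_1\cup Q_2,\ |q^*(X)|\le t\big)\le C\min(t^\kappa,\,t\delta^{\kappa-1})\quad\text{for all }t>0\enspace.
\]
The contribution of $Q_1\cup Q_2$ to the first term of~\eqref{eq:mbar} is thus at most $Cu^{1/2+\kappa}$. Its contribution to the second term is zero if $u\ge C\delta$. Otherwise, a dyadic sum over $q^*\in(u,C\delta]$ bounds it by $Cu\delta^{\kappa-1/2}\le Cu^{1/2+\kappa}$. By~\eqref{eq:Mm}, Assumption~\ref{ass:margin} holds with exponent $a\ge\alpha$.

\emph{Separation.} The divergence between $\mathcal N(0,w)$ and $\mathcal N(0,w')$ is at most $C(w-w')^2$ for $w,w'\in[v_0,v_1]$. By (P1), neighbors have divergence at most $C/n$. On $A_j$ we have $q^*\le-c'\delta$ if $\omega_j=0$, and $q^*\ge c'\delta$ if $\omega_j=1$, for a constant $c'>0$. By~\eqref{eq:key}, Lemma~\ref{lem:assouad} applies with $\tau=c\delta$ and $S_j=A_j\times\{y:y^2\le c'\delta/2\}$. By (P2), $\sum_j\Pi(S_j)\ge c\delta^{\kappa+1/2}=c\delta^a$. This gives the terms $\delta^a$ and $\delta^{1+a}$.

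\medskip
\emph{Step 4: the construction in case (iii).}
Take $g=0$, $\nu=\delta^\kappa\Leb$ and $h=\delta^{1/\gamma}$. Let $\phi_j(x)=\phi(\|x-z_j\|/h)$ for $M\asymp h^{-d}$ disjoint balls $\mathcal B(z_j,h)\subset Q$. Property (P1) holds because $\delta^{2+\kappa+d/\gamma}=1/n$, and (P2) and (P3) are immediate. In (P4), one of the $\phi_j$ lies within $t/(2\delta)\le1/8$ of $1/2$. Since $|\phi'|\ge c$ where $\phi\in[3/8,3/4]$, this set has Lebesgue measure at most $Ct/\delta$. So (P4) holds.

\medskip
\emph{Step 5: the construction in case (ii).}
Here $\delta^{2+d/\gamma}=1/n$. Put $h=b_0\delta^{1/\gamma}/(8\sqrt d)$. We split $x=(x',x'')\in\R^{d'}\times\R^{d''}$ and $\kappa=\kappa'+\kappa''$, with $0\le\kappa''\le d''/\gamma$. We then choose a function $g_1(x')$ and a measure $\nu'$ on $[0,b_0]^{d'}$ as follows.
\begin{itemize}
\item If $\kappa$ is admissible, we can take $\kappa'=\sum_{i\le d'}1/k_i$ with integers $2\le k_i<\gamma$. Let $g_1(x')=\sum_{i\le d'}x_i^{k_i}$ and $\nu'=\Leb$. By scaling, $\nu'(g_1\le t)$ is a constant multiple of $t^{\kappa'}$ for small $t$. When $d'=0$, this means that $g_1=0$ and $\nu'$ is a unit mass.
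\item If $\kappa$ is not admissible, only $\Plow$ is concerned. Then $\kappa\gamma>1$, so $\gamma>2$. Take $d'=1$, $\kappa'=\kappa$, $g_1(x_1)=x_1$ and $\nu'(dx_1)=(1+\delta^{\kappa-1}\one_{\{x_1\le\delta\}})\,dx_1$. The added mass is $\delta^\kappa\le Ch$.
\end{itemize}
In both situations, for large $n$:
\begin{enumerate}
\item[(a)] $\nu'(g_1\le\delta/2)\ge c\delta^{\kappa'}$, and $\nu'(g_1\le t)\le Ct^{\kappa'}$ for $t\ge\delta$;
\item[(b)] $\nu'(g_1\in T)\le C\delta^{\kappa'-1}\Leb(T)$ for every interval $T\subset[\delta/4,2\delta]$;
\item[(c)] $\nu'(\|x'\|\le h)\le Ch^{d'}$, and on $[0,b_0]^{d'}$ the inequality $g_1\le2\delta$ implies $\|x'\|\le h/2$.
\end{enumerate}

If $d''\ge1$, put $R=b_0\delta^{\kappa''/d''}\ge8\sqrt d\,h$ and
\[
g_2(x'')=\|x''\|^\gamma\big(1-\phi(\|x''\|/R)\big)\enspace.
\]
For each $k$, the derivatives of $g_2$ of order $k$ are bounded by $C_k\|x''\|^{\gamma-k}$, uniformly in $R$. So $g_2$ has a bounded $\gamma$-H\"older norm on bounded sets. It vanishes on the cube $[0,R/(2\sqrt d)]^{d''}$. This cube contains $M$ disjoint balls $\mathcal B(z_j,h)$, with $Mh^{d''}\asymp\delta^{\kappa''}$. Define
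\[
g=g_1+g_2,\qquad\nu=\nu'\otimes\Leb,\qquad\phi_j(x)=\phi(\|x'\|/h)\,\phi(\|x''-z_j\|/h)\enspace.
\]
If $d''=0$, take $g_2=0$ and $M=1$, and omit the factors in $x''$.

The resulting $\Pb_X$ has a density bounded below on four fixed cubes, so Assumption~\ref{ass:low} holds. When $\kappa$ is admissible, the density is also bounded above.

By (c), $\nu(\phi_j>0)\le Ch^d$, which is (P1). By (c) again, $A_j$ contains $\{g_1\le\delta/2\}\times\mathcal B(z_j,h/2)$, so (a) gives (P2). For $\delta\le t\le1$,
\[
\nu(g\le t)\le Ct^{\kappa'}\max(R,t^{1/\gamma})^{d''}\le Ct^\kappa\enspace,
\]
and (P3) is trivial for $t>1$.

On the set in (P4), some $\phi_j$ is positive, so $g_2=0$ and $g_1\le2\delta$. By (c), $\phi_j(x)=\phi(\|x''-z_j\|/h)$ there. We split this set into two parts and apply Fubini's theorem to each.
\begin{itemize}
\item Where $g_1\ge\delta/4$, fix $x''$. Then $g_1$ lies in an interval of length $2t$. By (b), this part has measure at most $C\delta^{\kappa'-1}t\,Mh^{d''}$.
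\item Where $g_1<\delta/4$, fix $x'$. Then $\phi(\|x''-z_j\|/h)$ lies in a subinterval of $[3/8,3/4]$ of length $t/\delta$. This part is empty if $d''=0$. Otherwise, by (a) and the argument of Step~4, it has measure at most $C\delta^{\kappa'}Mh^{d''}t/\delta$.
\end{itemize}
Both bounds are at most $Ct\delta^{\kappa-1}$. This proves (P4) and completes the proof.
\end{proof}

\section{Proof of Section~\ref{sec:ext}}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
1. Let $0<\kappa\le1/u$ for an integer $u\ge2$, and let $k=\lceil1/\kappa\rceil\ge u$. If $k=u$, then $\kappa=1/k$. Otherwise $0\le\kappa-1/k<1/(k(k-1))\le1/(u(u+1))$. Starting from $\kappa\le1/u_1$, we can thus subtract at most $d-1$ unit fractions and leave a remainder in $[0,1/u_d]\subset[0,1/\gamma]$.

\medskip
2. Since $\kappa$ is not admissible, $2\le k<1/\kappa<\gamma$. So $\gamma'=\min(k+1,\gamma)$ satisfies $\kappa\gamma'>1$. Put $g=v-\theta^*$, and note that $|g|\asymp|q^*|$. Where $|q^*(x)|\le u$ we have $m(x,2u)\ge\sqrt u$. Hence~\eqref{eq:ma} gives $\Pb_X(|g|\le t)\le Ct^\kappa$ for all $t>0$.

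Let $x\in\mathcal C$ and $\epsilon=\max_{0\le j\le k}|g^{(j)}(x)|$. By Taylor's formula, $|g|\le C(\epsilon+h^{\gamma'})$ on $\mathcal C\cap\mathcal B(x,h)$ for $h\le1$. Assumption~\ref{ass:low} then gives
\[
c_1\mu_{\min}h\le C(\epsilon+h^{\gamma'})^\kappa\enspace.
\]
As $\kappa\gamma'>1$, taking for $h$ a small constant yields $\epsilon\ge c$.

The derivatives of $g$ up to order $k$ are equicontinuous over the class. So $\mathcal C$ is covered by at most $C$ intervals, on each of which $|g^{(j)}|\ge c/2$ for some $j\le k$. If $j=0$, the set $\{|g|\le t\}$ misses the interval for small $t$. If $j\ge1$, we use the classical sublevel estimate (see~\cite{CCW}): on an interval where $|g^{(j)}|\ge\mu>0$, the set $\{|g|\le t\}$ has measure at most $C_j(t/\mu)^{1/j}$. Since the design density is bounded, $\Pb(|q^*(X)|\le t)\le Ct^{1/k}$ for all $t>0$.

Inserting this in~\eqref{eq:mbar} gives, for $u\le1/2$, the bound $\bar m(u)\le Cu^{1/2+1/k}$ if $k\ge3$, and $\bar m(u)\le Cu\log(1/u)$ if $k=2$. The claim follows from~\eqref{eq:Mm}.
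\end{proof}

\end{document}
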